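\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsfonts, amssymb}
\usepackage[round, authoryear]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\fin}{\operatorname{in}}
\newcommand{\fout}{\operatorname{out}}
\newcommand{\Ch}{\operatorname{Ch}}
\newcommand{\rp}{r_{\mathrm{pen}}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{Consensus Orderings and Central Ranks\\ for Acyclic CP-Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1.5cm}

\section*{Abstract}

A conditional preference network (CP-net) usually admits many consistent orderings of its outcomes. If all are equally likely to be the user's true ordering, does it matter which one we pick? We show that it does. Every acyclic CP-net with $n$ variables and complete, strict tables has a consistent ordering whose expected proportion of wrongly ordered pairs is at most $5/\sqrt n$, and this rate cannot be improved in general. We identify this consensus asymptotically for nets of bounded domain size, degree and depth whose structure excludes a fixed minor. It is given by the rank function of least variance among those that increase by at least one at every improving flip, and it can be approximated to any fixed accuracy in polynomial time. The same rank gives the consensus of binary chains. There it is the penalty function of Li, Vo and Kowalczyk, whose error therefore tends to zero, whereas the ordering of Laing, Thwaites and Gosling is asymptotically no better than tossing a coin.

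\noindent\textbf{Keywords:} CP-Nets, Outcome Ranks, Random Linear Extensions

\section{Introduction}

A CP-net \citep{bout} records which values of each variable a user prefers, given the values of some other variables. These statements may settle very few comparisons between complete outcomes. With $n$ unrelated binary variables, for instance, the proportion of pairs that they settle is exponentially small in $n$. A recommender system must nevertheless display outcomes in some order. The usual requirement is that this order be consistent, meaning that it contradicts nothing the user has said.

Several consistent orderings are available. \citet{bout} order outcomes lexicographically. \citet{doms} and \citet{li} add up weighted penalties for the individual variables, and \citet{laing} define outcome ranks using a different set of weights. Laing et al.\ argue that the choice is immaterial for the purpose of ordering, since a CP-net gives no grounds for believing in one consistent ordering more than in another. They also ask for ranks whose values approximate the user's utility, and expect this to require information beyond the CP-net.

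We accept their premise, and take the user's true ordering to be uniformly distributed over the consistent orderings. Their conclusion does not follow, because equally probable orderings need not be equally close to the truth on average. We therefore ask how small the expected proportion of wrongly ordered pairs can be made, and which rank achieves this.

Our first result is that, in every acyclic CP-net with complete, strict tables, almost all consistent orderings agree with a single one on all but a proportion $O(n^{-1/2})$ of the pairs. Our second result identifies this consensus, as $n\to\infty$, with the ordering by a rank of minimum variance, which we call the central rank. This holds for arbitrary tables when the domain sizes, degrees and depth are bounded and the structure excludes a fixed minor, as polytrees and planar graphs do. It also holds for binary chains, and for nets of bounded degree and depth with parity tables. In these cases the values of the rank are meaningful too: independent normal utilities, once conditioned on the CP-net, are close in mean square to the standardised central rank. We give a forest showing that the second result does not extend to all CP-nets.

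Consistent orderings are the linear extensions of a partial order, and the closest earlier work is in that language. \citet{bt}, sharpening \citet{sk}, used entropy to estimate the number of linear extensions of the Boolean lattice, which is the binary CP-net without edges. They showed that the level-by-level orderings account for the count up to a factor $e^{o(2^n)}$. Our Theorem~4 extends their formula to partial orders that need be neither graded nor products. \citet{cooper} asked what a random linear extension of a product of chains looks like, and studied its jumps; \citet{pr} found its limit shape for two long chains. \citet{ak} give lower bounds on the variance of positions in general partial orders. Functions of minimum variance on a partial order, and the flows dual to them, come from Sperner theory, where they determine the asymptotic width of products \citep{alek,engel}. We know of no earlier result showing that they describe typical linear extensions, nor of an analysis of CP-net ranks by their expected error.

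In \S2 we fix notation and represent a random consistent ordering by a random utility. The consensus is shown to exist in \S3. Central ranks are introduced in \S4 and identified with the consensus in \S5. In \S6 we calculate the errors of existing orderings, \S7 gives the counterexample, and \S8 discusses what remains open. The longer proofs are in Appendix~A.

\section{Preliminaries}

\subsection{CP-Nets and Weighted Ranks}

\textbf{Definition 1: CP-Net} \citep{bout}. A \emph{CP-net} $N$ consists of a directed graph on a set $V$ of $n$ variables, called its \emph{structure}, and a table for each variable. A variable $X$ has $n_X\ge2$ values, and its table orders these values for each assignment to the parents of $X$. Throughout, the structure is acyclic and every row of every table is a strict total order.

An \emph{outcome} assigns a value to every variable. Let $\Omega$ be the set of outcomes and $M=|\Omega|$. We write $o\to o'$, and speak of an \emph{(improving) flip}, if $o'$ is obtained from $o$ by moving one variable to a value that its table prefers. We write $N\vDash o'\succ o$ if a non-empty sequence of flips leads from $o$ to $o'$. An \emph{ordering} is a strict total order on $\Omega$. It is \emph{consistent} if it puts $o'$ above $o$ whenever $o\to o'$, and $\LL$ denotes the set of consistent orderings. An ordering \emph{follows} a function $f:\Omega\to\mathbb R$ if it puts $o'$ above $o$ whenever $f(o')>f(o)$.

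Means of functions on $\Omega$ refer to a uniformly random outcome, and we set
\[
\langle f,g\rangle=\frac1M\sum_o f(o)g(o),\qquad \|f\|=\langle f,f\rangle^{1/2},\qquad \|f\|_1=\frac1M\sum_o|f(o)|.
\]
Logarithms are natural. If the value of $X$ in $o$ is the $k$th best, given the values of its parents in $o$, put
\[
s_X(o)=\frac{n_X+1-2k}{n_X-1}\in[-1,1].
\]
Assigning the variables at random in a topological order shows that the $s_X$ are independent and have mean zero. In particular, $\|\sum_X s_X\|\le\sqrt n$.

We call a function $\sum_X c_Xs_X$ a \emph{weighted rank}. Up to an additive constant, the outcome rank of \citet{laing} is the weighted rank with
\[
c_X=(d_X+1)\,\frac{n_X-1}{2n_X}\prod_{Y\text{ an ancestor of }X}\frac1{n_Y},
\]
where $d_X$ counts the directed paths of positive length starting at $X$. The penalty of \citet{li}, negated and centred, is the weighted rank
\[
\rp=\frac12\sum_X w_X(n_X-1)s_X,\qquad w_X=1+\sum_{Y\in\Ch(X)}w_Y(n_Y-1),
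\]
where $\Ch(X)$ is the set of children of $X$. A \emph{lexicographic ordering} compares two outcomes by the table of the first variable on which they differ, in some fixed topological order.

\textbf{Example 1.} A hotel guest always prefers to have a sea view ($A=1$) and a balcony ($B=1$). She prefers breakfast in her room ($C=1$) if she has both, and in the restaurant ($C=0$) otherwise. Here $\rp$ is proportional to $2s_A+2s_B+s_C$, and the centred rank of Laing et al.\ is proportional to $8s_A+8s_B+s_C$. A tour of $m$ hotels is described by $m$ disjoint copies of this CP-net.

\textbf{Definition 2: Error.} The \emph{distance} $\dist(\succ,\succ')$ between two orderings is the proportion of the $\binom M2$ pairs of outcomes on which they disagree. The \emph{error} $\err(\succ)$ is the mean distance from $\succ$ to a uniformly random member of $\LL$.

This distance is Kendall's metric. Deciding each pair by a coin toss would give error $1/2$.

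\subsection{Random Utility Representation}

Let $\xi$ denote a standard normal variable, with density $\varphi$ and distribution function $\Phi$. Let $\mathcal C$ be the convex cone of functions on $\Omega$ that strictly increase at every flip. The next definition is a Gaussian version of choosing a point in the order polytope of \citet{stan}.

\textbf{Definition 3: Random Utility.} The \emph{random utility} $u$ of $N$ is a family $(u(o))_{o\in\Omega}$ of independent standard normal variables, conditioned to lie in $\mathcal C$. The ordering that follows $u$ is denoted by $\succ_u$.

We need three standard facts. The first holds by exchangeability, and the second by taking the expected logarithm of the density of $u$.

\begin{itemize}
\item[(U1)] The ordering $\succ_u$ is uniform on $\LL$. It is independent of the sorted values of $u$, which are distributed as $M$ sorted independent copies of $\xi$. Hence $M^{-1}\sum_o\E\psi(u(o))=\E\psi(\xi)$ for non-negative $\psi$, and $\E\|u\|^2=1$.
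\item[(U2)] The differential entropy of $u$ is $Mh$, where
\[
h=\frac12\log(2\pi e)+\frac1M\log\frac{|\LL|}{M!}.
\]
\item[(U3)] If $\Psi:\mathbb R^\Omega\to\mathbb R$ is $L$-Lipschitz in the unnormalised Euclidean norm, then $\Psi(u)$ has variance at most $L^2$, and $\E e^{\theta(\Psi(u)-\E\Psi(u))}\le e^{\theta^2L^2/2}$ for all real $\theta$.
\end{itemize}

Fact (U3) is Gaussian concentration. It applies because a standard Gaussian conditioned on a convex set is the image of a standard Gaussian under a 1-Lipschitz map \citep{caff}. The following lemma turns an estimate of $u$ into an estimate of $\succ_u$.

\textbf{Lemma 1.} Suppose that $M\ge50$ and that the ordering $\succ$ follows $f$. Then
\[
\dist(\succ,\succ_u)\le\tfrac53\,\E\big[\,\|u-f\|_1\mid\;\succ_u\big].
\]
In particular, $\err(\succ)\le\frac53\E\|u-f\|_1\le\frac53(\E\|u-f\|^2)^{1/2}$.

\noindent\textbf{Proof:} Let $p(o)$ and $p_u(o)$ be the positions of $o$ in $\succ$ and $\succ_u$, counted from the bottom and divided by $M+1$. The number of pairs inverted by a permutation is at most the sum of its absolute displacements \citep{dg}. Thus the distance is at most $2\frac{M+1}{M-1}\|p-p_u\|_1$. Among all rearrangements of $p_u$, one that is sorted in the same way as $\Phi(f)$ is closest to $\Phi(f)$, and $p$ is such a rearrangement. Hence $\|p-p_u\|_1\le2\|p_u-\Phi(f)\|_1$. By (U1), $p_u=\E[\Phi(u)\mid\;\succ_u]$. Now apply Jensen's inequality, the bound $\Phi'\le1/\sqrt{2\pi}$, and $4\cdot\frac{51}{49}/\sqrt{2\pi}<\frac53$. $\blacksquare$

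\section{Consensus Orderings}

Let $\mu(o)$ be the median of $u(o)$. If $o\to o'$, then $u(o)<u(o')$, so $\mu(o)\le\mu(o')$. Sorting by $\mu$, and breaking ties by any fixed consistent ordering, therefore gives a consistent ordering. We call it the \emph{consensus ordering} $\succ^c$.

\textbf{Theorem 1.} For every acyclic CP-net with $n$ variables and complete, strict tables,
\[
\err(\succ^c)\le\frac5{\sqrt n}.
\]
The proportion of consistent orderings at distance more than $6/\sqrt n$ from $\succ^c$ is at most $e^{-M/(6n)}$.

The idea is that the utility of an outcome is usually close to the average utility of its neighbours, and that this average hardly fluctuates. The first step adapts the familiar bound on the total influence of a monotone Boolean function \citep[see][]{bsht}.

\noindent\textbf{Proof:} Both claims are trivial for $n\le25$, so we may assume $M\ge50$. Write $o'\sim_X o$ if the two outcomes differ on $X$ and nowhere else. Let $f\in\mathcal C$. If all variables but $X$ are fixed, then $f$ takes values $f_1>\dots>f_{n_X}$ in the order given by the table of $X$, and $\sum_{k\ne l}|f_k-f_l|=2\sum_k(n_X+1-2k)f_k$. Summing over the fixed values gives
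\begin{equation}\label{infl}
\frac1M\sum_o\frac1{n_X-1}\sum_{o'\sim_Xo}|f(o')-f(o)|=2\langle f,s_X\rangle .
\end{equation}
Define the neighbour average
\[
\bar u(o)=\frac1n\sum_X\frac1{n_X-1}\sum_{o'\sim_Xo}u(o').
\]
By \eqref{infl}, $\|u-\bar u\|_1\le\frac2n\langle u,\sum_Xs_X\rangle\le2\|u\|/\sqrt n$, and so $\E\|u-\bar u\|_1\le2/\sqrt n$.

The squares of the coefficients in $\bar u(o)$ sum to at most $1/n$. By (U3), $\E|\bar u(o)-\E\bar u(o)|\le1/\sqrt n$ for every $o$. As a median minimises the mean absolute deviation,
\[
\E\|u-\mu\|_1\le\E\|u-\E\bar u\|_1\le\frac3{\sqrt n}.
\]
Lemma~1 now gives the first claim.

For the second, $\Psi(u)=\|u-\mu\|_1$ is $M^{-1/2}$-Lipschitz. By Jensen's inequality, $\E[\Psi(u)\mid\;\succ_u]$ inherits the exponential moment bound in (U3). It therefore exceeds $3/\sqrt n+t$ with probability at most $e^{-Mt^2/2}$. Take $t=0.6/\sqrt n$ and apply Lemma~1. $\blacksquare$

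\section{Central Ranks}

Theorem~1 gives no useful description of the consensus. We now introduce a candidate, together with a criterion for it to be correct.

\subsection{Unit Ranks}

\textbf{Definition 4: Central Rank.} A \emph{unit rank} is a function $r$ of mean zero such that $r(o')-r(o)\ge1$ for every flip $o\to o'$. The \emph{central rank} $r^*$ is the unit rank of least norm, and $\sigma=\|r^*\|$ is its standard deviation.

A flip of $X$ raises the $X$ term of $\rp$ by at least $w_X$, and lowers the term of a child $Y$ by at most $w_Y(n_Y-1)$. So $\rp$ is a unit rank. The unit ranks thus form a non-empty closed convex set, and $r^*$ exists and is unique. It is the rank whose least improvement is largest relative to its spread. In Sperner theory it is called an optimal representation \citep{engel}.

A unit rank of small norm places many outcomes close together, and these can be reordered freely. This gives many consistent orderings, and hence a limit to the accuracy of any one.

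\textbf{Lemma 2.} Let $r$ be a unit rank and $\nu=(\|r\|^2+1/12)^{1/2}$. Then $h\ge-\log\nu$, and every ordering has error at least $1/(16\nu)-2/M$.

Proof in Appendix A.

\textbf{Corollary 1.} For a CP-net with $n$ binary variables and no edges, every ordering has error at least $1/(8\sqrt{n+1})-2^{1-n}$. The rate in Theorem~1 is therefore optimal.

\noindent\textbf{Proof:} Apply Lemma~2 to $r=\frac12\sum_Xs_X$, for which $\|r\|^2=n/4$. $\blacksquare$

\subsection{Flows}

A \emph{flow} assigns a weight $\lambda(o,o')\ge0$ to each flip $o\to o'$. Let $\fin(o)$ and $\fout(o)$ be the total weights entering and leaving $o$, and let $\rho=\fin-\fout$ be the \emph{net inflow}. For any function $f$,
\begin{equation}\label{parts}
\langle\rho,f\rangle=\frac1M\sum_{o\to o'}\lambda(o,o')\big(f(o')-f(o)\big).
\end{equation}

\textbf{Definition 5: Balanced and Diffuse Flows.} A flow is \emph{balanced}, with \emph{value} $\tau>0$, if $\|\rho\|^2$ and the mean of $\fout$ both equal $\tau^2$. For $3\le D\le\tau^2$, such a flow is \emph{$D$-diffuse} if every weight is at most $\tau^2/D$ and $\|\fout-\tau^2\|^2\le\tau^4/D$.

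A diffuse flow sends about the same amount out of most outcomes, and divides it among many flips. By \eqref{parts}, a non-zero flow is balanced if $\rho$ increases by exactly one on every flip of positive weight. Parts (a) and (b) of the next lemma are the usual duality for Definition~4.

\textbf{Lemma 3.} (a) For any balanced flow and any unit rank $r$, we have $\langle\rho,r\rangle\ge\tau^2$ and $\|r\|\ge\tau$. In particular, if $\rho$ is itself a unit rank, then $\rho=r^*$. (b) Some balanced flow has $\rho=r^*$. (c) $\sigma^2\ge n/4$.

\noindent\textbf{Proof:} Part (a) follows from \eqref{parts} and the Cauchy--Schwarz inequality. For (b), $r^*$ minimises $\frac12\sum_of(o)^2$ subject only to the linear constraints $f(o')-f(o)\ge1$. The Lagrange multipliers form a flow with net inflow $r^*$, and vanish on constraints that are not tight. For (c), \eqref{infl} gives $\langle r^*,s_X\rangle\ge1/2$ for each $X$, so $n/2\le\sigma\sqrt n$. $\blacksquare$

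\textbf{Example 2.} For one hotel in Example~1, write outcomes as strings $ABC$. The function $r=\frac14(3s_A+3s_B+2s_C+s_As_B)$ is a unit rank, with the following values.
\begin{center}
\begin{tabular}{c|ccccc}
$o$ & $001$ & $000,\ 101,\ 011$ & $100,\ 010$ & $110$ & $111$\\ \hline
$r(o)$ & $-7/4$ & $-3/4$ & $1/4$ & $5/4$ & $9/4$
\end{tabular}
\end{center}
Put weight $7/4$ on $001\to000$, $100\to110$ and $010\to110$; weight $5/4$ on $000\to100$ and $000\to010$; weight $3/4$ on $101\to100$ and $011\to010$; and weight $9/4$ on $110\to111$. The net inflow is $r$, which increases by one on each of these flips. Thus $r=r^*$. Because of the term $s_As_B$, it is not a weighted rank.

The next theorem is our main tool. It says that a unit rank approximates the random utility whenever a diffuse flow shows its variance to be nearly minimal.

\textbf{Theorem 2.} Let $r$ be a unit rank of $N$, and suppose that $N$ has a $D$-diffuse balanced flow of value $\tau$. Put $\eta=(\log\tau)(\log D)/D$. Then, with absolute implied constants,
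\[
\E\Big\|u-\frac r{\|r\|}\Big\|^2\le12\log\frac{\|r\|}\tau+O(\eta)
\qquad\text{and}\qquad h\le-\log\tau+O(\eta).
\]

Proof in Appendix A.

\section{Obtaining the Consensus from Central Ranks}

We begin with three families in which the central rank can be written down.

\textbf{Definition 6: Shallow Nets and Parity Nets.} A CP-net is \emph{$K$-shallow} if each variable has at most $K$ values, at most $K$ ancestors and at most $K$ descendants. It is a \emph{parity net} if all variables are binary and changing any one parent of a variable always reverses its preference. A \emph{binary chain} is a parity net whose structure is a directed path.

A class of CP-nets is $K$-shallow for some $K$ exactly when its domain sizes, degrees and directed path lengths are bounded. A binary CP-net with at most one parent per variable is a parity net once redundant edges are deleted.

\textbf{Lemma 4.} In every parity net, $r^*=\rp=\frac12\sum_X(d_X+1)s_X$.

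Proof in Appendix A.

Up to scale and translation, this is the rank of \citet{laing} with its product over ancestors removed.

\textbf{Theorem 3.} Fix $K$, and let $N$ be a CP-net with $n\ge2$ variables of one of the following kinds:
\begin{itemize}
\item[(i)] a disjoint union of CP-nets with at most $K$ outcomes each, in which case $r^*$ is the sum of their central ranks;
\item[(ii)] a $K$-shallow parity net;
\item[(iii)] a binary chain.
\end{itemize}
Then $\E\|u-r^*/\sigma\|^2=O(\log^2n/n)$, and every ordering that follows $r^*$ has error $O(\log n/\sqrt n)$. The constants depend only on $K$.

Proof in Appendix A.

In cases (i) and (ii) we have $\sigma=O(\sqrt n)$, so by Lemma~2 this error is within a factor $O(\log n)$ of the best possible for large $n$. The next theorem allows connected structures and arbitrary tables together, at the cost of an explicit rate.

\textbf{Theorem 4.} Fix $K$ and a graph $H$. Consider $K$-shallow CP-nets whose structure, with directions ignored, has no $H$ minor. Uniformly over these nets, as $n\to\infty$,
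\[
\E\Big\|u-\frac{r^*}\sigma\Big\|^2\to0,\qquad |\LL|=M!\left(\frac{1+o(1)}{\sigma\sqrt{2\pi e}}\right)^{M},
\]
and the error of every ordering that follows $r^*$ tends to zero. Further, for each fixed $\delta>0$ there is a polynomial-time algorithm which, given $N$ and $o$, returns $r(o)$ for a unit rank $r$ of $N$ with the following property. For all sufficiently large $n$, every ordering that follows $r$ has error at most $\delta$.

Proof in Appendix A.

\textbf{Remark 1.} Theorems~3 and~4 interpret the values of the central rank. Under a normal prior, $r^*(o)/\sigma$ estimates the utility of $o$. The proof of Lemma~1 also gives $\E\|p_u-\Phi(r^*/\sigma)\|_1\to0$. So, for most $o$, the number $\Phi(r^*(o)/\sigma)$ estimates the proportion of outcomes that the user likes less than $o$. This last statement uses only the uniform distribution on $\LL$.

\section{Evaluation of Existing Orderings}

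In the families above, the triangle inequality shows that the error of any ordering equals its distance from an ordering that follows $r^*$, up to $o(1)$. This distance can be calculated.

\textbf{Corollary 2.} On binary chains, the error of any ordering that follows $\rp$ tends to $0$. The ordering by the rank of \citet{laing} is the lexicographic ordering, and its error tends to $1/2$.

\noindent\textbf{Proof:} The first claim follows from Lemma~4 and Theorem~3. Number the variables along the chain. The coefficient of $s_i$ in the rank of Laing et al.\ is proportional to $2^{-i}(n-i+1)$, and so exceeds the sum of all later coefficients. Hence the first variable on which two outcomes differ decides between them.

Let $o,o'$ be independent uniform outcomes, put $\delta_i=s_i(o)-s_i(o')$, and fix $k$. With probability $1-2^{-k}$, the lexicographic comparison is decided by $\delta_1,\dots,\delta_k$. These terms contribute $O(kn)$ to $\rp(o)-\rp(o')$. The remaining terms have an asymptotically normal sum, with standard deviation of order $n^{3/2}$. This sum therefore decides the comparison by $\rp$ with probability tending to one. It is symmetric and independent of $\delta_1,\dots,\delta_k$. Letting $n$ and then $k$ tend to infinity shows that the distance between the two orderings tends to $1/2$. $\blacksquare$

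\textbf{Example 3.} Consider the tour of $m$ hotels, and a weighted rank using the same coefficients $(c_A,c_B,c_C)\neq0$ at every hotel. The functions $s_A,s_B,s_C,s_As_B$ are orthonormal. By Example~2, the correlation of this rank with $r^*$ is $\cos\theta$, where $\theta$ is the angle between $(c_A,c_B,c_C,0)$ and $(3,3,2,1)$. Two centred, jointly normal variables with correlation $\cos\theta$ have opposite signs with probability $\theta/\pi$. By the central limit theorem and Theorem~3(i), the error tends to $\theta/\pi$ as $m\to\infty$. The argument of Corollary~2 applies to lexicographic orderings, with the hotels containing the first $k$ variables set aside. We obtain the following limits.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Ordering & $\cos\theta$ & Limiting error\\ \hline
Central rank & $1$ & $0$\\
Best coefficients, $(3,3,2)$ & $\sqrt{22/23}$ & $0.067$\\
\citet{li} & $14/\sqrt{207}$ & $0.074$\\
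\citet{laing} & $50/\sqrt{2967}$ & $0.130$\\
Lexicographic & -- & $0.5$\\ \hline
\end{tabular}
\end{center}

\section{CP-Nets with Dominant Variables}

The consensus always exists, but the central rank does not always find it. The following example has depth one, and shows that the bound on descendants cannot be dropped from Theorem~3(ii) or Theorem~4.

\textbf{Proposition 1.} Let $N$ be a parity net consisting of two disjoint stars, whose roots $A$ and $B$ have $m$ and $2m$ children. As $m\to\infty$, the error of any ordering that follows $r^*$ stays bounded away from zero.

\noindent\textbf{Proof:} Divide $\Omega$ into four equal blocks according to $(s_A,s_B)$. By Lemma~4, the means of $r^*$ on the blocks are at least $m$ apart, and its variance within each block is $3m/4$. By Chebyshev's inequality, an ordering that follows $r^*$ is at distance $o(1)$ from an ordering $\succ_0$ that lists the blocks one after another.

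An ordering is determined by its restrictions to the blocks and by the word that records the block at each position. Let $J$ be the number of ways to choose four restrictions that respect the flips inside the blocks. Every flip between blocks leaves the bottom block or enters the top block. The middle blocks can therefore be interleaved freely, so $|\LL|\ge J\binom{M/2}{M/4}=J\,2^{M/2-o(M)}$.

Now take an ordering within distance $\varepsilon$ of $\succ_0$. If $k$ outcomes move upwards across one of the three block boundaries of $\succ_0$, then $k$ move downwards, and at least $k^2$ pairs are inverted. So the word differs from that of $\succ_0$ in at most $6\sqrt\varepsilon M$ places. For a small fixed $\varepsilon$, there are at most $2^{M/4}$ such words. Hence all but a proportion $o(1)$ of $\LL$ lies at distance more than $\varepsilon$ from $\succ_0$. $\blacksquare$

\section{Discussion}

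Treating all consistent orderings as equally likely may look like a way of assuming nothing. Theorem~1 shows that, for a large acyclic CP-net, it effectively decides almost every comparison. Among consistent orderings, the expected error can then range from nearly $0$ to nearly $1/2$. For the families in \S5, one should choose the rank of least variance relative to its least improvement.

These conclusions concern the uniform distribution on consistent orderings, with all pairs of outcomes weighted equally. Real users may be better described by another distribution. The results are also asymptotic, and Theorem~1 says nothing for $n\le25$. They do not conflict with the experiments of \citet{laing}, which measure how well a rank prunes dominance queries.

Two questions remain open. We do not know whether the excluded minor is needed in Theorem~4; our proof uses it only to split the structure into small pieces. Nor do we have a description of the consensus when a few variables dominate, as in \S7.

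\appendix
\section*{Appendix A. Proofs}

We use Gibbs' inequality: the differential entropy of a random vector $v$ is at most $\E[-\log q(v)]$ for every probability density $q$.

\noindent\textbf{Proof of Lemma 2.} Let the $\zeta(o)$ be independent and uniform on $(-1/2,1/2)$, and put $v=(r+\zeta)/\nu$. Then $v\in\mathcal C$, $\E\|v\|^2=1$, and $v$ has entropy $-M\log\nu$. Apply Gibbs' inequality with $q$ the density of $u$. On $\mathcal C$, $-\log q(v)$ is an affine function of $\|v\|^2$, so $\E[-\log q(v)]=\E[-\log q(u)]=Mh$. This proves the first claim.

Fix an ordering $\succ$. Let $j(o)$ count the outcomes that are below $o$ in $\succ$ but above it in $\succ_u$. These numbers determine $\succ_u$, and the average of their expectations is $\bar\jmath=(M-1)\err(\succ)/2$. A random non-negative integer of mean $x$ has Shannon entropy at most $\log(e(1+x))$. Subadditivity and concavity give $M^{-1}\log|\LL|\le\log(e(1+\bar\jmath))$. On the other hand, (U2), the first claim and $M!\ge(M/e)^M$ give
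\[
\frac1M\log|\LL|\ge\log\frac M{e\sqrt{2\pi e}\,\nu}.
\]
Since $e^2\sqrt{2\pi e}<32$, we obtain $1+M\err(\succ)/2\ge M/(32\nu)$. $\blacksquare$

\noindent\textbf{Proof of Theorem 2.} We bound $h$ by revealing the utilities in a random order, a device used by \citet{rad} for permanents. Each utility is predicted to lie in a window whose ends have already been revealed. The flow makes the contributions of these ends cancel.

Put $z=\rho/\tau$, $a=\fout/\tau$ and $b=\fin/\tau$. Then $z=b-a$ and $\|z\|=1$. Both $a/\tau$ and $b/\tau$ have mean one. By diffuseness and $\|z/\tau\|^2\le1/D$,
\begin{equation}\label{ab}
\|a/\tau-1\|^2\le1/D,\qquad\|b/\tau-1\|^2\le4/D.
\end{equation}
Call $o$ \emph{regular} if $a(o),b(o)\ge\tau/2$. By Chebyshev's inequality, at most a proportion $20/D$ of the outcomes are irregular. Let
\[
Q=\E\|u-z\|^2=2-2\E\langle z,u\rangle,\qquad T=2\sqrt{\log\tau}.
\]

\emph{Step 1: Windows.} Independently of $u$ and of one another, choose for each outcome a time $t_o$, uniform on $[0,1]$, and a successor $o^+$, equal to $o'$ with probability $\lambda(o,o')/\fout(o)$. If $\fout(o)=0$, set $o^+=o$. Define
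\[
\ell_t(o)=\max\big(\{-T\}\cup\{u(x):N\vDash o\succ x,\ t_x<t\}\big),
\]
and put $\alpha_o=\ell_{t_o}(o)$ and $\beta_o=\ell_{t_o}(o^+)$. By transitivity, $\alpha_o\le\beta_o$.

Let $\bar\ell(o)=\int_0^1\E\ell_t(o)\,dt$. Since $\ell_t(o)$ does not involve $t_o$, we have $\E\alpha_o=\bar\ell(o)$. Conditioning on $t_o=t$ affects $\ell_t(o')$ only by excluding $u(o)$ from the maximum, so $\E[\beta_o\mid o^+=o']\le\bar\ell(o')$. Therefore
\[
\sum_oa(o)\E\beta_o\le\frac1\tau\sum_{o\to o'}\lambda(o,o')\bar\ell(o')=\sum_ob(o)\E\alpha_o.
\]
Writing $W_o=z(o)u(o)+a(o)\beta_o-b(o)\alpha_o$, we conclude that
\begin{equation}\label{cancel}
\frac1M\sum_o\E W_o\le\E\langle z,u\rangle=1-\frac Q2.
\end{equation}

\emph{Step 2: Most utilities lie in their windows.} Call $o$ \emph{good} if it is regular and $\alpha_o<u(o)<\beta_o$, and \emph{bad} otherwise. As $u\in\mathcal C$, the inequality $u(o)\le\alpha_o$ forces $u(o)\le-T$. By (U1), the expected proportion of such outcomes is $\Phi(-T)\le e^{-T^2/2}\le1/D$.

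For the upper end, fix $u$ and $o'$. List the outcomes with a flip to $o'$ as $o_1,o_2,\dots$, in decreasing order of utility. If $o_j^+=o'$ and $u(o_j)\ge\beta_{o_j}$, then $o_j$ has the earliest time among $o_1,\dots,o_j$. The latter event has probability $1/j$. If $o_j$ is regular, then independently $o_j^+=o'$ with probability at most $2\lambda(o_j,o')/\tau^2$. Splitting the sum into $j\le D$ and $j>D$, the expected number of regular outcomes that fail in this way at $o'$ is at most
\[
\sum_j\frac{2\lambda(o_j,o')}{\tau^2j}\le\frac{2(1+\log D)}D+\frac{2\fin(o')}{\tau^2D}.
\]
The mean of $\fin$ is $\tau^2$. Averaging over $o'$ and adding the other two causes of failure, the expected proportion of bad outcomes is at most
\begin{equation}\label{bad}
(25+2\log D)/D.
\end{equation}

\emph{Step 3: A density.} If $o$ is regular and $\alpha_o<\beta_o$, let $q_o^0$ be the probability density on $(\alpha_o,\beta_o)$ proportional to $e^{-z(o)x}$, and put $q_o=(1-1/D)q_o^0+\varphi/D$. Otherwise put $q_o=\varphi$. Given the times and successors, $q_o$ depends only on utilities with earlier times. The product of the $q_o$ is therefore a probability density on $\mathbb R^\Omega$. Applying Gibbs' inequality, and then averaging over the times and successors, gives
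\begin{equation}\label{gibbs}
h\le\frac1M\sum_o\E[-\log q_o(u(o))].
\end{equation}

Let $g(v)=(1-v)+2(1-v)^2$. Then $g\ge-1/8$ everywhere, and $1/v\le1+g(v)$ for $v\ge1/2$. Put $R=\frac12\big(g(a/\tau)+g(b/\tau)\big)$. By \eqref{ab}, the mean of $R$ is at most $5/D$.

We now bound one term of \eqref{gibbs}, omitting $o$ from the notation. Suppose first that $o$ is good, and let $\Delta=\beta-\alpha$. Using $\Delta e^{-c\Delta}\le1/(ec)$ and the convexity of $1/c$,
\[
\int_\alpha^\beta e^{-zx}dx=e^{a\beta-b\alpha}\int_0^1\Delta e^{-((1-\theta)a+\theta b)\Delta}\,d\theta
\le\frac{e^{a\beta-b\alpha}}{2e}\Big(\frac1a+\frac1b\Big)\le e^{a\beta-b\alpha}\,\frac{1+R}{e\tau}.
\]
As $-\log(1-1/D)\le2/D$, it follows that
\[
-\log q(u)\le W-1-\log\tau+R+2/D.
\]

Suppose instead that $o$ is bad. Since $q\ge\varphi/D$, we have $-\log q(u)\le\log D+1+u^2/2$. Either $\alpha=-T$ or $-T<\alpha<u$, so $|u-\alpha|\le|u|+T$. Using $|z|\le|z-u|+|u|$,
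\[
W=z(u-\alpha)+a(\beta-\alpha)\ge-|z|(|u|+T)\ge-\tfrac14(z-u)^2-2(|u|+T)^2.
\]
Recall that $3\le D\le\tau^2$ and $T^2=4\log\tau$. In both cases, then,
\begin{equation}\label{point}
-\log q(u)\le W-1-\log\tau+R+\frac2D+\frac14(z-u)^2+\mathbf 1_{\{o\text{ bad}\}}\big(5u^2+C_0\log\tau\big),
\end{equation}
where $C_0$ is an absolute constant.

\emph{Step 4: Conclusion.} Split the last term of \eqref{point} according to whether $u^2\le2T^2$. By \eqref{bad} and (U1), its expectation, averaged over $o$, is at most
\[
(10T^2+C_0\log\tau)\frac{25+2\log D}D+5\,\E\big[\xi^2\mathbf 1_{\{\xi^2>2T^2\}}\big]=O(\eta).
\]
Here the last expectation is at most $e^{-T^2/2}\E[\xi^2e^{\xi^2/4}]=O(1/D)$. Combining \eqref{cancel}, \eqref{gibbs} and \eqref{point},
\[
h\le-\log\tau-\frac Q4+O(\eta).
\]
This proves the second claim. By Lemma~2 and $\|r\|^2\ge\tau^2\ge D$, we also have $h\ge-\log\|r\|-1/(24D)$. Hence $Q\le4\log(\|r\|/\tau)+O(\eta)$. Finally, Lemma~3(a) gives
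\[
\Big\|z-\frac r{\|r\|}\Big\|^2\le2\Big(1-\frac\tau{\|r\|}\Big)\le2\log\frac{\|r\|}\tau.
\]
The first claim follows from $\|f+f'\|^2\le2\|f\|^2+2\|f'\|^2$. $\blacksquare$

\noindent\textbf{Proof of Lemma 4.} For binary variables, $w_X$ and $d_X+1$ satisfy the same recursion, so they are equal. Identify each outcome with its vector of signs $(s_X)$. In a parity net, a flip of $X$ changes $s_X$ from $-1$ to $1$, negates the sign of each child, and changes no other sign. Starting from $o$, it raises $\rp$ by the positive integer
\[
w_X-\sum_{Y\in\Ch(X)}w_Ys_Y(o)=1+\sum_{Y\in\Ch(X)}w_Y(1-s_Y(o)).
\]
Call the flip \emph{tight} if this is one. If it is not tight, let $Y$ be the first child of $X$, in a fixed order, with $s_Y(o)=-1$. Changing $Y$, then $X$, then $Y$ again gives three improving flips with the same overall effect. Each raises $\rp$ by less than the original flip. By induction, we obtain a \emph{route} of tight flips with the same ends as the original flip.

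For every variable $X$ and every flip of $X$, send weight $w_X/2$ along its route. Each outcome $o$ is an end of exactly one flip of $X$, which enters $o$ if $s_X(o)=1$ and leaves it otherwise. The net inflow is therefore $\frac12\sum_Xw_Xs_X=\rp$. Only tight flips carry weight, so the flow is balanced, and Lemma~3(a) applies. $\blacksquare$

\noindent\textbf{Proof of Theorem 3.} We may assume that $n$ is large. In each case $\sigma\le\|\rp\|=O(n^{3/2})$. By Theorem~2 and Lemma~1, it suffices to find a balanced flow with net inflow $r^*$ that is $cn$-diffuse, for some $c>0$ depending only on $K$. In cases (i) and (ii) we show that the weights are $O(1)$ and that $\fout$ has variance $O(n)$. This is enough because $\sigma^2\ge n/4$.

(i) For each component, take the flow from Lemma~3(b). Up to renaming, there are finitely many possible components, so these flows can be taken to have bounded weights and outflows. Give each flip of $N$ the weight of its restriction to the component in which it occurs. Both $\rho$ and $\fout$ are then sums of independent terms, one per component, and the terms of $\rho$ have mean zero. Hence the flow is balanced and $\fout$ has variance $O(n)$. Also, $\rho$ is the sum of the central ranks of the components. This is a unit rank, so it equals $r^*$ by Lemma~3(a).

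(ii) Use the flow in the proof of Lemma~4. Let $B_X$ consist of $X$ and its descendants. The route of a flip of $X$ depends only on the signs in $B_X$, and changes only those signs. At most $2^{K+1}$ of these routes therefore pass through any outcome, and their contribution to $\fout$ is a bounded function of the signs in $B_X$. A flip of $Y$ receives weight from $X$ only if $Y\in B_X$, which holds for at most $K+1$ variables $X$. So the weights are bounded. The contributions of $X$ and $X'$ to $\fout$ are independent unless $B_X$ meets $B_{X'}$. For each $X$ there are at most $(K+1)^2$ such $X'$, so the variance is $O(n)$.

(iii) Number the variables along the chain, so that $w_i=n-i+1$, and let $\kappa_i=w_1+\dots+w_i\le n^2$. For $i<n$, the tight flips of variable $i$ change $(s_i,s_{i+1})$ from $(-1,1)$ to $(1,-1)$. Give each of them weight $\kappa_i$. All flips of variable $n$ are tight; give them weight $\kappa_n/2$. The net inflow is
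\[
\sum_{i<n}\kappa_i\,\frac{s_i-s_{i+1}}2+\frac{\kappa_ns_n}2=\frac12\sum_iw_is_i=r^*,
\]
so the flow is balanced. Its value satisfies $\tau^2=\frac14\sum_iw_i^2\ge n^3/12$. The outflow is a sum of $n$ terms in $[0,n^2]$, and any two non-adjacent terms are independent. Its variance is thus at most $3n^5/4$, and the flow is $(n/108)$-diffuse. $\blacksquare$

\noindent\textbf{Proof of Theorem 4.} We use the separator theorem of \citet{ast}, applied recursively as in \citet{lt}. For every $H$ and $\varepsilon>0$ there is a $k$ with the following property. In any $n$-vertex graph with no $H$ minor, one can find in polynomial time at most $\varepsilon n$ vertices whose deletion leaves components with at most $k$ vertices each.

Fix $\varepsilon\le1/(2K+2)$ and find such vertices in the structure. Let $S$ consist of them and their descendants, and let $U$ consist of $S$ and its ancestors. Then $|S|\le n/2$ and $|U|\le(K+1)^2\varepsilon n$. Each of $V\setminus S$ and $U$ contains the parents of all its members, and so carries a CP-net with the original tables.

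The net on $V\setminus S$ has components with at most $K^k$ outcomes each. Let $\rho$ be its central rank and $\tau=\|\rho\|$, so that $n/8\le\tau^2=O(n)$. By the proof of Theorem~3(i), for large $n$ this $\rho$ is the net inflow of a $cn$-diffuse balanced flow, where $c$ depends only on $K$ and $k$. Copy this flow for every assignment to $S$, and give flips of variables in $S$ weight zero. The result is a $cn$-diffuse balanced flow of value $\tau$ on $N$. For this flow, $\eta\to0$ as $n\to\infty$.

Let $r_U$ be the function $\rp$ of the net on $U$. Regard $\rho$ and $r_U$ as functions on $\Omega$, and put $r=\rho+r_U$. The function $\rho$ is unchanged by flips in $S$, and rises by at least one at all other flips. The function $r_U$ is unchanged by flips outside $U$, and rises by at least one at flips in $U$. As $S\subseteq U$, $r$ is a unit rank of $N$.

The coefficients of $r_U$ are bounded in terms of $K$ alone. By independence of the $s_X$, there is thus a constant $C_K$, independent of $\varepsilon$, with $\|r_U\|\le C_K\sqrt\varepsilon\,\tau$. Together with Lemma~3(a), this gives
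\[
\tau\le\sigma\le\|r\|\le(1+C_K\sqrt\varepsilon)\,\tau.
\]
Theorem~2 now bounds both $\E\|u-r^*/\sigma\|^2$ and $\E\big\|u-r/\|r\|\big\|^2$ by $12C_K\sqrt\varepsilon+o(1)$. Theorem~2 and Lemma~2 also give
\[
-o(1)\le h+\log\sigma\le C_K\sqrt\varepsilon+o(1).
\]
Since $\varepsilon$ can be arbitrarily small, the two displayed claims follow, the second by (U2). The claim about the error follows from Lemma~1.

For the algorithm, fix $\varepsilon$ with $\frac53(12C_K\sqrt\varepsilon)^{1/2}<\delta$ and use the rank $r$. Evaluating it requires the separator, the weights of $r_U$, and one quadratic programme of bounded size for each component of $V\setminus S$. $\blacksquare$

\begin{thebibliography}{99}

\bibitem[Aires and Kahn(2025)]{ak} M. Aires and J. Kahn. Variance vs.\ range for linear extensions, and balancing extensions in posets of bounded width. arXiv:2510.26134, 2025.

\bibitem[Alekseev(1974)]{alek} V. B. Alekseev. On the number of monotone $k$-valued functions (in Russian). \emph{Problemy Kibernetiki}, 28:5--24, 1974.

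\bibitem[Alon et~al.(1990)]{ast} N. Alon, P. Seymour and R. Thomas. A separator theorem for graphs with an excluded minor and its applications. In \emph{Proceedings of STOC}, pages 293--299, 1990.

\bibitem[Boutilier et~al.(2004)]{bout} C. Boutilier, R. I. Brafman, C. Domshlak, H. H. Hoos and D. Poole. CP-nets: A tool for representing and reasoning with conditional ceteris paribus preference statements. \emph{Journal of Artificial Intelligence Research}, 21:135--191, 2004.

\bibitem[Brightwell and Tetali(2003)]{bt} G. Brightwell and P. Tetali. The number of linear extensions of the Boolean lattice. \emph{Order}, 20:333--345, 2003.

\bibitem[Bshouty and Tamon(1996)]{bsht} N. H. Bshouty and C. Tamon. On the Fourier spectrum of monotone functions. \emph{Journal of the ACM}, 43:747--770, 1996.

\bibitem[Caffarelli(2000)]{caff} L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Communications in Mathematical Physics}, 214:547--563, 2000.

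\bibitem[Cooper(2006)]{cooper} J. N. Cooper. Random linear extensions of grids. arXiv:math/0602509, 2006.

\bibitem[Diaconis and Graham(1977)]{dg} P. Diaconis and R. L. Graham. Spearman's footrule as a measure of disarray. \emph{Journal of the Royal Statistical Society B}, 39:262--268, 1977.

\bibitem[Domshlak et~al.(2003)]{doms} C. Domshlak, F. Rossi, K. B. Venable and T. Walsh. Reasoning about soft constraints and conditional preferences: Complexity results and approximation techniques. In \emph{Proceedings of IJCAI}, 2003.

\bibitem[Engel(1997)]{engel} K. Engel. \emph{Sperner Theory}. Cambridge University Press, 1997.

\bibitem[Laing et~al.(2019)]{laing} K. Laing, P. A. Thwaites and J. P. Gosling. Rank pruning for dominance queries in CP-nets. \emph{Journal of Artificial Intelligence Research}, 64:55--107, 2019. arXiv:1712.08588.

\bibitem[Li et~al.(2011)]{li} M. Li, Q. B. Vo and R. Kowalczyk. Efficient heuristic approach to dominance testing in CP-nets. In \emph{Proceedings of AAMAS}, 2011.

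\bibitem[Lipton and Tarjan(1980)]{lt} R. J. Lipton and R. E. Tarjan. Applications of a planar separator theorem. \emph{SIAM Journal on Computing}, 9:615--627, 1980.

\bibitem[Pittel and Romik(2007)]{pr} B. Pittel and D. Romik. Limit shapes for random square Young tableaux. \emph{Advances in Applied Mathematics}, 38:164--209, 2007.

\bibitem[Radhakrishnan(1997)]{rad} J. Radhakrishnan. An entropy proof of Bregman's theorem. \emph{Journal of Combinatorial Theory A}, 77:161--164, 1997.

\bibitem[Sha and Kleitman(1987)]{sk} J. Sha and D. J. Kleitman. The number of linear extensions of subset ordering. \emph{Discrete Mathematics}, 63:271--278, 1987.

\bibitem[Stanley(1986)]{stan} R. P. Stanley. Two poset polytopes. \emph{Discrete and Computational Geometry}, 1:9--23, 1986.

\end{thebibliography}

\end{document}
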